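# Synchrony and chaos of impulse-driven limit-cycle oscillators without phase reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoupled dissipative oscillators that receive a common Poisson train of impulses are analyzed in their full state space. The impulse sizes are bounded and bounded away from zero, but need not be small. First, the Lyapunov exponent per impulse is found in the limit of low rate, in any dimension, under a basin condition and three nondegeneracy conditions. It equals the exponent of the random phase map plus a term due to close pairs of impulses that reach a stable rest state. A positive value implies desynchronization. A negative value implies synchronization from all initial states if the phase map has no rotational symmetry. The pair term can reverse the prediction of the phase map. Second, rotationally symmetric planar oscillators with decreasing radial growth rate and isotropic impulses are treated at finite rates. Synchronization is proved at every rate and strength when the shear is at most one in modulus, and an exact sum rule is derived for constant shear.

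## I. INTRODUCTION

Identical oscillators can fall into step without any coupling if they share a fluctuating input. Read as a statement about repeated trials on one oscillator, this is the reliability of spike timing observed in cortical neurons [1]. Teramae and Tanaka [2] explained the effect for weak white noise by phase reduction.

Nakao, Arai, Nagai, Tsubo and Kuramoto [3] studied random impulses, a setting that goes back to Pikovsky [4]. They assumed that the orbit returns to the cycle between impulses, so that an impulse $\mathbf e$ with law $Q$ acts through a phase map $F(\theta,\mathbf e)$. For long intervals they obtained the Lyapunov exponent per impulse

$$\lambda_{\rm ph}=\int_0^1\! d\theta\int dQ(\mathbf e)\,\log|F'(\theta,\mathbf e)| .\tag{1}$$

It is negative for circle diffeomorphisms other than rigid motions. They also treated finite intervals perturbatively and found numerically that strong impulses can desynchronize. Arai and Nakao [5] developed the phase model further. As Ref. [3] notes, however, a Poisson train contains arbitrarily short intervals, for which the phase map is invalid. This leaves two questions. Does Eq. (1) govern the actual oscillator when the impulses are strong but rare? Can synchrony be guaranteed when they are neither rare nor weak?

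The rigorous results known to us do not settle these questions. The theory of random circle homeomorphisms [6] presupposes a monotonic phase map. Chaos has been proved for periodic kicks [7] and for randomly perturbed maps [8,9] when the expansion is sufficiently large. Lin and Young [10] studied Poisson kicks numerically and pointed out that bursts may decide the outcome. For the Hopf normal form with white noise, the exponent is negative at small shear [11] and positive at large shear [12,13]. In that model Baxendale [13] obtained an unspecified absolute shear below which every noise strength synchronizes.

In this paper we answer the first question in any dimension, under the hypotheses (D) and (H1)–(H4) below. Equation (1) is correct for monostable oscillators, whatever its sign. If a stable rest state coexists with the cycle, a further term of the same order can appear, even though no isolated impulse takes the orbit out of the basin of the cycle. We answer the second question for a class of rotationally symmetric planar oscillators with isotropic impulses, which includes the Stuart-Landau oscillator. Here we continue the shear to a complex value at which the tangent dynamics is solvable. This idea is modeled on the Herman-Avila-Bochi formula [14,15], in which a rotation angle is made complex.

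Section II gives the model, the theorems and two examples. Section III reduces the dynamics to independent random maps of a ball. Section IV treats rare impulses and Sec. V finite rates. Section VI is a summary.

## II. OSCILLATORS DRIVEN BY COMMON POISSON IMPULSES

### A. General model

Each oscillator obeys

$$\dot X=f(X)+\sum_{n\ge1}\mathbf e_n\,\delta(t-t_n),\qquad X\in\mathbb R^d ,\tag{2}$$

with the same impulses. The times $t_n$ form a Poisson process of rate $\nu$. The vectors $\mathbf e_n$ are independent of each other and of the times. Their common law $Q$ is supported in $0<\sigma_-\le|\mathbf e|\le\sigma_+$. The field $f$ is smooth, with flow $\phi^t$, and we always assume dissipativity:

**(D)** There are $\gamma,b,C_0,C_1>0$ such that $x\cdot f(x)\le-\gamma|x|^2$ for $|x|\ge b$, and $\|Df(x)\|\le C_0e^{C_1|x|}$ for all $x$.

We write $v(t)$ for a solution of $\dot v=Df(X(t))v$. The system *synchronizes* if any two solutions $X,Y$ with given initial states approach each other exponentially fast, almost surely. It *desynchronizes* if, for any two distinct initial states, $|X-Y|$ almost surely does not tend to zero and

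$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\log^+\frac1{|X(s)-Y(s)|}\,ds<\infty .$$

### B. Rare impulses

Let $\Gamma=\{X_0(\theta):\theta\in\mathbb R/\mathbb Z\}$ be a linearly stable limit cycle, on which $\dot\theta=\omega\neq0$. Let $B$ be its basin and $\Theta:B\to\mathbb R/\mathbb Z$ the asymptotic phase.

**(H1)** There is a compact set $S$ to which every unforced orbit outside $B$ tends, and $(\Gamma\cup S)+\mathbf e\subset B$ for all $\mathbf e\in\operatorname{supp}Q$.

The phase map $F(\theta,\mathbf e)=\Theta(X_0(\theta)+\mathbf e)$ is then smooth. It may have any degree and need not be monotonic.

**(H2)** For some $C,\alpha>0$ and all $s>0$, the set $\{|F'|<s\}$ has $d\theta\,dQ$ measure at most $Cs^\alpha$.

A *pair* $(\theta,t,\mathbf e,\mathbf e')$ consists of an impulse at phase $\theta$ and a second one after a delay $t>0$. It carries the orbit to

$$y=\phi^t(X_0(\theta)+\mathbf e)+\mathbf e' .$$

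Sets of pairs are measured by $d\theta\,dt\,dQ\,dQ$. Let $\mathcal P\subset S$ be a finite, possibly empty, set of linearly stable equilibria. For $p\in\mathcal P$, let $\chi_p<0$ be the largest real part of an eigenvalue of $Df(p)$.

**(H3)** For almost every pair, either $y\in B$ and $d\Theta(y)\,\partial_\theta y\ne0$, or $y$ is attracted to some $p\in\mathcal P$ and $s^{-1}\log|D\phi^s(y)\,\partial_\theta y|\to\chi_p$ as $s\to\infty$.

**(H4)** For $Q$-almost every $\mathbf e$, there are no $x\in\Gamma\cup\mathcal P$ and $v\neq0$ such that $d\Theta(\phi^tx+\mathbf e)\,D\phi^t(x)v=0$ for all $t\ge0$.

Condition (H3) says that a typical pair does not turn a phase disturbance exactly into a strongly contracting direction. Condition (H4) says that a suitably timed impulse converts any disturbance into a phase shift.

Let $m_p$ be the measure of the set of pairs attracted to $p$. It is finite, because $y\in B$ for large $t$. Define

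$$\lambda_\infty=\lambda_{\rm ph}+\sum_{p\in\mathcal P}m_p\chi_p .\tag{3}$$

**Theorem 1.** *Assume (D) and (H1)–(H4).*

*(a) For each $\varepsilon>0$ there is $\nu_0>0$ such that, for $\nu<\nu_0$, every $X(0)$ and every $v(0)\ne0$, almost surely*

$$\left|\frac{\log|v(t)|}{\nu t}-\lambda_\infty\right|\le\varepsilon\quad\text{for all large }t .$$

*(b) If $\lambda_\infty>0$, the system desynchronizes for all small $\nu$.*

*(c) If $\lambda_\infty<0$ and the functions $F'(\cdot,\mathbf e)$, $\mathbf e\in\operatorname{supp}Q$, have no common period in $(0,1)$, the system synchronizes for all small $\nu$.*

The second term of Eq. (3) has a simple origin. A close pair occurs once in about $1/\nu$ impulses. If it reaches a rest state, the ensuing contraction lasts for a time of about $1/\nu$.

### C. Finite rates

Consider planar fields of the form

$$f(z)=[\Lambda(r)+i\Omega(r)]z,\qquad r=|z|,\quad z\in\mathbb C .\tag{4}$$

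In Theorems 2 and 3 we assume (D), $\Lambda(1)=0$, and $\Lambda'(r)<0$ for $r>0$. The *shear* is $c(r)=\Omega'(r)/\Lambda'(r)$. The impulses are *isotropic* if $Q$ is rotation invariant.

**Theorem 2.** *Suppose that $|c(r)|\le1$ for all $r>0$.*

*(a) For every isotropic $Q$ and every $\nu>0$, the system synchronizes.*

*(b) For any $Q$, including a single fixed impulse, and any $\nu>0$, the system with $\Omega$ replaced by $\Omega+\omega_0$ synchronizes when $|\omega_0|$ is sufficiently large.*

**Theorem 3.** *Let $\Omega=\omega_0+c\Lambda$ with $c$ constant, and let $Q$ be isotropic. For every $\nu>0$ the radius has a unique stationary law, independent of $c$ and $\omega_0$. The top Lyapunov exponent $\lambda(c)$ per unit time, in the stationary state, satisfies*

$$\frac1\pi\int_{-\infty}^{\infty}\frac{\lambda(c)}{1+c^2}\,dc=\langle\Lambda(r)\rangle=-\nu\Big\langle\log^+\frac{|\mathbf e|}{r}\Big\rangle<0 .\tag{5}$$

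*Here $r$ has the stationary law and $\mathbf e$ is independent of it. Moreover, $\lambda(c)\le\langle\Lambda(r)\rangle$ for $|c|\le1$.*

### D. Examples

#### 1. Stuart-Landau oscillator

Take $\Lambda=1-r^2$ and $\Omega=\omega_0+c\Lambda$ with $\omega_0\ne0$. Then $2\pi\Theta=\arg z-c\log r$. Let all impulses have size $\sigma\neq1$, with any law of directions. Condition (H1) holds with $S=\{0\}$, and we take $\mathcal P=\emptyset$. With $\psi=\arg(\mathbf e/z)$,

$$F'=\operatorname{Re}\frac{1-ic}{1+\sigma e^{i\psi}}=\frac{1+\sigma\cos\psi-c\sigma\sin\psi}{|1+\sigma e^{i\psi}|^2}.$$

Its zeros have order at most two, which gives (H2). Its first harmonic is nonzero, so it has no smaller period.

For (H3), the function $\operatorname{Im}[(1-ic)\bar y\,\partial_\theta y]$ is analytic in $(\theta,t)$. It equals $2\pi|y|^2d\Theta(y)\partial_\theta y$ when $y\neq0$. It is not identically zero, because $d\Theta(y)\partial_\theta y$ approaches a product of two factors $F'$ as $t\to\infty$. Hence it is nonzero almost everywhere.

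For (H4), the tangent solutions along $\Gamma$ are $v=z[ia_1+(1+ic)a_2e^{\Lambda'(1)t}]$ with real $a_1,a_2$, and

$$2\pi\,d\Theta(z+\mathbf e)v=a_1F'+a_2(1+c^2)e^{\Lambda'(1)t}\operatorname{Im}\frac z{z+\mathbf e}.$$

This vanishes for all $t\geq0$ only if $a_1=a_2=0$.

Put $k=\sigma\sqrt{1+c^2}$. Jensen's formula gives

$$\lambda_\infty=\lambda_{\rm ph}=\begin{cases}\log\dfrac{1+\sqrt{1-k^2}}2,&k\le1,\\[2mm]\log(k/2)-2\log^+\sigma,&k\ge1 .\end{cases}\tag{6}$$

This is positive exactly when $2/\sqrt{1+c^2}<\sigma<\sqrt{1+c^2}/2$. We therefore have the following picture.

- For $|c|\le1$, every isotropic train synchronizes, at every rate.
- For $|c|\le\sqrt3$, sufficiently rare impulses of any fixed size $\sigma\ne1$ synchronize.
- For every $|c|>\sqrt3$, sufficiently rare impulses of suitable size desynchronize.

#### 2. A bistable oscillator

In Eq. (4), let $\Lambda$ be positive on $(1/8,1)$ and negative on $[0,1/8)$ and $(1,\infty)$, with $\Lambda'(1)<0$ and (D). Put $\Omega=1-3\Lambda$, and take isotropic impulses of size $3/4$. Then $B=\{r>1/8\}$, and the phase map is that of the first example with $c=-3$. Thus $\lambda_{\rm ph}=\log(3\sqrt{10}/8)>0$.

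Condition (H1) holds with $S=\{0\}\cup\{r=1/8\}$, and we take $\mathcal P=\{0\}$. In the basin of the origin every nonzero vector has exponent $\Lambda(0)$. For fixed $(\theta,t,\mathbf e)$, (H3) can therefore fail only if $y$ lies on $\{r=1/8\}$ or on a certain line. These cases involve finitely many directions of $\mathbf e'$. Condition (H4) holds at the origin because $\Omega(0)\ne0$.

Two impulses of size $3/4$ can lead from the cycle to the origin, so $m_0>0$. Neither $m_0$ nor $\lambda_{\rm ph}$ depends on $\Lambda$ in $r<1/8$. We may thus choose $\Lambda(0)<-\lambda_{\rm ph}/m_0$. The phase map then predicts chaos, but *the oscillator synchronizes at all sufficiently low rates.*

## III. REDUCTION TO INDEPENDENT RANDOM MAPS

### A. Blocks of impulses

Only (D) is used in this subsection and the next. Fix $L>0$ with $\nu L<1$. Let $T$ be the time of the first impulse, and let $K$ be the least $k\ge1$ such that $[T,T+kL]$ contains exactly $k$ impulses. The first *block* is $[0,T+KL]$, and the later blocks are defined by starting afresh. A block is thus an idle period followed by a busy period of a queue with service time $L$.

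The blocks are independent and identically distributed, $T$ is independent of the rest of its block, and

$$\mathbb P(K=k)\le\frac{(k\nu L)^{k-1}}{(k-1)!}\le(3\nu L)^{k-1}.\tag{7}$$

By the minimality of $K$, the $j$th impulse arrives no later than $T+(j-1)L$. So the last impulse precedes the end of the block by at least $L$, the previous one by at least $2L$, and so on.

The function $V=(|X|-b)_+$ satisfies $\dot V\le-\gamma V$ between impulses and jumps by at most $\sigma_+$. Over a block,

$$V_{\rm end}\le e^{-\gamma L}V_{\rm start}+\sigma_+/(e^{\gamma L}-1).$$

Hence a large closed ball $\mathcal B$ about the origin is mapped into itself by every block. Every solution enters $\mathcal B$ within a nonrandom number of blocks, so we may start there. The same ball serves for all $L\ge1$.

By Gronwall's inequality, $\log|v|$ and $\log|X-Y|$ vary within a block started in $\mathcal B$ by at most

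$$G=C\big(T+KL\,e^{C_1\sigma_+K}\big).\tag{8}$$

We always take $\nu L$ so small that $\mathbb EG^2<\infty$. By Eq. (7), this is possible at any rate.

### B. Lyapunov exponent and finite separations

Let $\Psi_n$ be the map over $n$ blocks, let $\bar s$ be the mean length of a block, and put

$$g_n(x,v)=\log\frac{|D\Psi_n(x)v|}{|v|}.$$

Call the system *proximal* if, for every $\rho>0$, any two solutions started in $\mathcal B$ have positive probability of being, at some time, less than $\rho$ apart in the interior of $\mathcal B$. The next lemma follows a standard pattern for random dynamical systems [16,17]. Its bounds are taken over all $x\in\mathcal B$ and $v\ne0$, for one fixed $n$.

**Lemma 1.** *(a) If $a_-\le\mathbb Eg_n\le a_+$, then almost surely all limit points of $t^{-1}\log|v(t)|$ lie between $a_-/(n\bar s)$ and $a_+/(n\bar s)$. (b) If $\inf\mathbb Eg_n>0$, the system desynchronizes. (c) If $\sup\mathbb Eg_n<0$ and the system is proximal, it synchronizes.*

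*Proof.* Collect the blocks in groups of $n$. By Eq. (8), increments over a group have bounded conditional variance, and the variation within the $k$th group is almost surely $o(k)$. The law of large numbers for martingales gives (a).

Let $\ell_k=\log|X-Y|$ after $k$ groups. For each realization,

$$\log\frac{|\Psi_n(x')-\Psi_n(x)|}{|x'-x|}-g_n(x,x'-x)\to0$$

uniformly on $\mathcal B$ as $|x'-x|\to0$. By dominated convergence there are $\rho,a>0$ with the following property. When $\ell_k<\log\rho$, the conditional mean of $\ell_{k+1}-\ell_k$ is at least $a$ in case (b), and at most $-a$ in case (c).

In case (b), on the event that $\ell_k<\log\rho$ for all large $k$, the law of large numbers would give $\ell_k\to+\infty$. That event is therefore null. Also $Z_k=(\log\rho-\ell_k)_+$ satisfies

$$\mathbb EZ_{k+1}^2\le\mathbb EZ_k^2-2a\,\mathbb EZ_k+C,$$

so the Cesàro means of $\mathbb EZ_k$ are bounded. The expected integral of $\log^+(1/|X-Y|)$ over the next group is at most $C(\mathbb EZ_k+1)$. At most $t/L+1$ groups meet $[0,t]$, and (b) follows.

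In case (c), let $h(x,x')$ be the probability of exponential convergence, and let $M_k$ be the martingale part of $\ell_k$. Chow's maximal inequality [18] gives

$$\mathbb P(M_k>H+ak/2\text{ for some }k)\le C\sum_{k\ge1}(H+ak/2)^{-2}\le\tfrac12$$

for large $H$. If $\ell_0<\log\rho-H$, then outside this event $\ell_k\le\ell_0+H-ak/2$ for all $k$, by induction. So $h\ge1/2$ near the diagonal.

Proximality, the Markov property and continuous dependence on initial states now bound $h$ away from zero near each point of $\mathcal B\times\mathcal B$. By compactness the bound is uniform. Lévy's zero-one law, applied at the ends of blocks, gives $h=1$. ∎

### C. Bringing two orbits together

Any finite schedule of impulses from $\operatorname{supp}Q$ is approximated arbitrarily well with positive probability. To prove proximality, it is therefore enough to exhibit a schedule.

**Lemma 2.** *Assume (H1). If the functions $F'(\cdot,\mathbf e)$ have no common period in $(0,1)$, the system is proximal.*

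*Proof.* A long pause and one impulse put both orbits in $B$. Let $\mathcal D$ be the closure of the set of phase differences attainable with both orbits in $B$. A further long pause preserves the difference and brings both orbits near $\Gamma$, with the first at any prescribed phase. So it suffices to show that $0\in\mathcal D$. It also follows that

$$\Delta\in\mathcal D\ \Longrightarrow\ F(\theta+\Delta,\mathbf e)-F(\theta,\mathbf e)\in\mathcal D\quad\text{for all }\theta\text{ and }\mathbf e\in\operatorname{supp}Q .$$

If $F(\cdot,\mathbf e)$ has degree $k$, the lifted difference on the right has mean $k\Delta$ over $\theta$. Hence $k\mathcal D\subset\mathcal D$. Moreover, $k\Delta$ is an interior point of $\mathcal D$ unless $\Delta$ is a period of $F'(\cdot,\mathbf e)$.

Suppose $0\notin\mathcal D$. Take $\Delta\in\mathcal D$ nearest to $0$, and an impulse for which $\Delta$ is not a period. If $k=0$, then $0\in\mathcal D$. If $k=\pm1$, then $\mathcal D$ contains a point nearer to $0$. If $|k|\ge2$, repeated multiplication of an interval by $k$ shows that $\mathcal D$ is the whole circle. Each case is a contradiction. ∎

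## IV. STABILITY IN THE LIMIT OF RARE IMPULSES

We now prove Theorem 1. Fix a small $\varepsilon>0$, and let $\nu$ be small depending on $\varepsilon$. Constants in $O(\cdot)$ depend on neither $\varepsilon$ nor $\nu$. All estimates are uniform in the initial state.

### A. Aligned states

We use the standard theory of asymptotic phase [19]. The function $\Theta$ is smooth, and there is $\beta>0$ such that, on each compact $B'\subset B$,

$$|\phi^tx-X_0(\Theta(x)+\omega t)|+\|D\phi^t(x)-X_0'(\Theta(x)+\omega t)\,d\Theta(x)\|\le C_{B'}e^{-\beta t}.\tag{9}$$

Choose

$$L=\nu^{-1/4},\qquad\eta=\nu^{2/\alpha},\qquad\delta=e^{-\beta L/2}.$$

Then $\mathbb P(K\ge2)=O(\nu^{3/4})$, $\mathbb P(K\ge3)=O(\nu^{3/2})$, $\mathbb EG=O(1/\nu)$, and $\nu\bar s\to1$.

We measure tangent vectors by $\|v\|=w(x)|v|$, where $w>0$ is smooth, constant outside a compact set, and chosen so that $\|X_0'\|=1$. We normalize $\|v\|=1$ at the start of each block, and write $g$ for the increase of $\log\|v\|$ over the block. A state $(x,v)$ is *aligned* if, for some $\theta$ and some choice of sign,

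$$|\phi^tx-X_0(\theta+\omega t)|+|D\phi^t(x)v\mp X_0'(\theta+\omega t)|\le\delta\quad\text{for all }t\ge0 .$$

Since $e^{-\beta L}\eta^{-3}=o(\delta)$, Eq. (9) gives the following rule.

**(R)** Suppose that, just after the last impulse of a block, $x$ lies in a compact subset of $B$ independent of $\nu$, and $|d\Theta(x)v|\ge\eta^3|v|$. Then the block ends aligned, and the final norm of the vector is $|d\Theta(x)v|(1+o(1))$.

### B. Recovery from an arbitrary state

*From any state in $\mathcal B$, the state two blocks later is aligned with probability at least some $\pi_0>0$ independent of $\nu$.*

To see this, choose a compact neighborhood $U$ of $\Gamma\cup S$ with $U+\operatorname{supp}Q\subset B$. Every unforced orbit eventually spends a unit of time in the interior of $U$, and this is an open condition on its starting point. The ball $\mathcal B$ is compact and forward invariant. Hence there is $\tau_1$ such that every unforced orbit in $\mathcal B$ spends at least a unit of time in $U$ during each interval of length $\tau_1$.

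The exponential time $T$ therefore finds the orbit in $U$ with probability at least $1/(2\tau_1)$. If also $K=1$, then by Eq. (9) the orbit is within $\delta$ of $\Gamma$ throughout the waiting time of the next block.

By (H4), continuity and compactness, there are $\tau_2,a>0$ such that, for all $x$ near $\Gamma$ and $v\neq0$, the set

$$\{(t,\mathbf e):\ 0\le t\le\tau_2,\ \ |d\Theta(\phi^tx+\mathbf e)v(t)|\ge a|v(t)|\}$$

has $dt\,dQ$ measure at least $a$. Apply this to consecutive intervals of length $\tau_2$. The first impulse of the second block then satisfies the inequality with probability at least $a/(2\tau_2)$. If again $K=1$, rule (R) applies, which proves the claim.

### C. Single impulses and pairs

Let a block start aligned. The phase $\theta$ of the reference orbit at time $T$ has density $1+O(\nu)$, and it is independent of the rest of the block.

Suppose that $K=1$ and $|F'(\theta,\mathbf e)|\ge\eta$. After the impulse, $d\Theta\,v=\pm F'+O(\delta)$. By (R), the block ends aligned and $g=\log|F'|+o(1)$. By (H2), the remaining blocks with $K=1$ have probability $O(\nu^2)$.

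During the waiting time $\|v\|=1+O(\delta)$, so the term $T$ in Eq. (8) can be dropped. The remaining blocks with $K=1$ and all blocks with $K\geq2$ thus contribute $O(L\nu^{3/4})=o(1)$ to $\mathbb Eg$. Since $\log|F'|$ is integrable by (H2),

$$\mathbb Eg=\lambda_{\rm ph}+o(1)\qquad\text{from an aligned state.}\tag{10}$$

We also need the state at the end of the block, up to events of probability $O(\varepsilon\nu)$. Blocks with $K\ge3$ are negligible for this purpose. On the event $K=2$, the pair $(\theta,t,\mathbf e,\mathbf e')$ has density $\nu(1+o(1))$ on $0<t\le L$.

First take $t\ge\tau_0$, with $\tau_0$ large. By Eq. (9), the second impulse leaves the orbit in $U+\operatorname{supp}Q$, with

$$\pm d\Theta\,v=F'(\theta',\mathbf e')F'(\theta,\mathbf e)+O(e^{-\beta t}+\delta),\qquad\theta'=F(\theta,\mathbf e)+\omega t .$$

If both factors exceed $\eta+e^{-\beta t/3}$ in modulus, (R) applies. By (H2), the other pairs with $\tau_0\le t\le L$ have measure $O(L\eta^\alpha+e^{-\alpha\beta\tau_0/3})$. For the factor at $\theta'$, this follows by integrating over $t$ one period at a time. We fix $\tau_0$ so that this measure is at most $\varepsilon$ for small $\nu$.

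The pairs with $t\le\tau_0$ have finite total measure. Choose compact sets $\mathcal K_\Gamma$ and $\mathcal K_p$ of pairs that satisfy the respective alternatives of (H3), omitting measure at most $\varepsilon$ in all. For pairs in $\mathcal K_\Gamma$, continuity and (R) show that the block ends aligned. For pairs in $\mathcal K_p$, we say that the final state is *captured by $p$*. This label is used only after a block that started aligned. A state that is neither aligned nor captured is *lost*. From an aligned state, we have shown that

$$\mathbb P(\text{captured by }p)=\nu\,(m_p+O(\varepsilon)),\qquad\mathbb P(\text{lost})=O(\varepsilon\nu).\tag{11}$$

### D. Capture by a rest state

Split $v=v_1+v_2$ along the generalized eigenspaces of $Df(p)$ with real part equal to $\chi_p$ and less than $\chi_p$. Use adapted norms and a small forward invariant neighborhood of $p$. There the open cone $|v_2|<|v_1|$ is forward invariant, and inside the cone $|v_1|$ changes at an exponential rate within $\varepsilon$ of $\chi_p$. A vector that never enters the cone has exponent less than $\chi_p$.

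By (H3), each $(y,\partial_\theta y)$ arising from $\mathcal K_p$ enters this neighborhood and cone in finite time. This is an open condition, and $\mathcal K_p$ is compact. So for the actual orbit, at time $s$ after the second impulse and until the next one,

$$\big|\log|v|-\chi_ps\big|\le\varepsilon s+C_\varepsilon .$$

The orbit also tends to $p$ uniformly as $s$ increases. In the block after a capture, therefore,

$$g=\chi_pT+O\big(\varepsilon T+C_\varepsilon+KLe^{C_1\sigma_+K}\big),$$

and

$$\mathbb Eg=\frac{\chi_p+O(\varepsilon)}{\nu}\qquad\text{from a state captured by }p .\tag{12}$$

*This block ends aligned with probability $1-o(1)$.* Indeed, the orbit is within $o(1)$ of $p$ throughout the waiting time. For an impulse at time $j+t$, with $j$ an integer and $0\le t\le1$,

$$\frac{d\Theta(X+\mathbf e)\,v(j+t)}{|v(j)|}=d\Theta(p+\mathbf e)\,e^{tDf(p)}u+o(1),\qquad u=\frac{v(j)}{|v(j)|}.$$

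The leading term is analytic in $t$. By (H4), it vanishes only on a null set of $(t,\mathbf e)$. By compactness of the unit sphere, the measure of the set where its modulus is at most $s$ tends to zero with $s$, uniformly in $u$. So with probability $1-o(1)$ we have $K=1$ and (R) applies.

### E. Lyapunov exponent

Let $q_j$ be the probability that block $j$ starts lost. By Eq. (11), a block starts captured with probability $O(\nu)$. Hence the probability that a given block starts in a state that is not lost and ends in a lost one is $O(\varepsilon\nu)$. The recovery estimate now gives

$$q_{j+2}\le(1-\pi_0)q_j+O(\varepsilon\nu).$$

So $q_j=O(\varepsilon\nu)$ for all large $j$, uniformly in the initial state.

For large $j$, block $j$ thus starts aligned with probability $1-O(\nu)$, and captured by $p$ with probability $\nu(m_p+O(\varepsilon))$. Lost states contribute at most $q_j\mathbb EG=O(\varepsilon)$ to the mean of $g$. By Eqs. (10) and (12), this mean is $\lambda_\infty+O(\varepsilon)$. The weight $w$ changes $g_n$ by a bounded amount. For $n$ large, we conclude that

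$$\frac1n\,\mathbb Eg_n(x,v)=\lambda_\infty+O(\varepsilon)\qquad\text{for all }x\in\mathcal B,\ v\ne0 .$$

Lemmas 1 and 2 complete the proof of Theorem 1. ∎

## V. EFFECT OF FINITE INTER-IMPULSE INTERVALS

### A. Tangent map in polar coordinates

We turn to Eq. (4), with $z(0)\ne0$ and isotropic impulses. Write $v=z(x+iy)$ with $x,y$ real. Between impulses,

$$\dot x=r\Lambda'(r)x,\qquad\dot y=c(r)\dot x .$$

The $j$th free interval therefore acts on $(x,y)$ by

$$W_j=\begin{pmatrix}\kappa_j&0\\-c_j(1-\kappa_j)&1\end{pmatrix},\qquad0<\kappa_j\le1,$$

where $c_j$ is a weighted average of $c(r)$ over the interval. An impulse leaves $v$ unchanged, so it multiplies $x+iy$ by $z/(z+\mathbf e)$. This is a rotation $R_j$ times a positive factor.

Let $\Phi_t$ be the solution map, and suppose that $n$ impulses occur before $t$. Collecting the positive factors gives

$$\|D\Phi_t\|=\exp\Big(\int_0^t\Lambda\,ds\Big)\,\|M(\mathbf c)\|,\qquad M(\mathbf c)=W_nR_nW_{n-1}\cdots R_1W_0 ,\tag{13}$$

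where $\mathbf c=(c_0,\dots,c_n)$ and $\|\cdot\|$ is the Euclidean operator norm.

### B. Complex shear

The following lemma is deterministic, and its constants do not depend on $n$.

**Lemma 3.** *For any rotations $R_j$ and any $\kappa_j\in(0,1]$,*

$$\|M(\mathbf c)\|\,\|M(-\mathbf c)\|\le4\qquad\text{for }\mathbf c\in[-1,1]^{n+1},\tag{14}$$

$$0\le\frac1\pi\int_{-\infty}^\infty\frac{\log\|M(c,\dots,c)\|}{1+c^2}\,dc\le\log2 .\tag{15}$$

*Proof.* Let the $c_j$, $x$ and $y$ be complex. Put $\xi=x+iy$, $\zeta=x-iy$ and

$$J=|\xi|^2-|\zeta|^2=-4\operatorname{Im}(\bar xy).$$

Rotations preserve $|\xi|$ and $|\zeta|$. The matrix $W_j$ acts by

$$\xi\mapsto\xi-(1-\kappa_j)(1+ic_j)x,\qquad J\mapsto\kappa_jJ+4\kappa_j(1-\kappa_j)|x|^2\operatorname{Im}c_j .$$

Start from $(\xi,\zeta)=(1,0)$, and call the final values $(A(\mathbf c),\tilde A(\mathbf c))$. The polynomial $A$ has degree at most one in each $c_j$, and it has three properties.

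1. If all $\operatorname{Im}c_j\ge0$, then $J$ stays positive. So $|A|>|\tilde A|$, and in particular $A\ne0$.
2. If all $c_j=i$, each $W_j$ leaves $\xi$ unchanged. So $|A(i,\dots,i)|=1$.
3. For real $\mathbf c$, the matrix $M$ acts on real vectors by $\xi\mapsto A\xi+\overline{\tilde A}\,\bar\xi$. So $\|M\|=|A|+|\tilde A|$ lies between $|A|$ and $2|A|$.

For $\operatorname{Im}u_0\le0$, the mean of $\log|c-u_0|$ with weight $1/[\pi(1+c^2)]$ is $\log|i-u_0|$. Factoring $A(c,\dots,c)$, we see that the mean of $\log|A|$ is $\log|A(i,\dots,i)|=0$. This proves Eq. (15).

For Eq. (14), set

$$\hat c_j(u)=\frac{1+c_j}2\,u-\frac{1-c_j}{2u}.$$

This function maps the upper half-plane into itself. At $u=1,-1,i$ it takes the values $c_j,-c_j,i$. The polynomial $P(u)=u^{n+1}A(\hat{\mathbf c}(u))$ therefore has no zeros in the open upper half-plane. Each of its zeros $u_0$ satisfies

$$|1-u_0|\,|1+u_0|\le1+|u_0|^2\le|i-u_0|^2 .$$

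Multiplying over the zeros gives

$$|A(\mathbf c)A(-\mathbf c)|=|P(1)P(-1)|\le|P(i)|^2=1,$$

and property 3 finishes the proof. ∎

### C. Upper bound and synchronization

Assume $|c(r)|\le1$, and condition on the impulse times and on the sizes $\sigma_j$. Let $z_j$ be the state just before impulse $j$, and put $r_j=|z_j|$. The relative angles $\arg(\mathbf e_j/z_j)$ are independent and uniform.

Reversing all these angles preserves the path of the radius, hence every $\kappa_j$ and $c_j$, and it inverts every $R_j$. Conjugation by $\operatorname{diag}(1,-1)$ turns the resulting product into $M(-\mathbf c)$. So $\|M(\mathbf c)\|$ and $\|M(-\mathbf c)\|$ have the same law. The same reflection is used for white noise in Ref. [13], to show that the exponent is even in the shear. Equations (13) and (14) now give

$$\mathbb E\log\|D\Phi_t\|\le\log2+\mathbb E\int_0^t\Lambda\,ds .\tag{16}$$

Between impulses, $d\log r/dt=\Lambda$. The average of $\log|z+\mathbf e|$ over the direction of $\mathbf e$ is $\log\max(|z|,|\mathbf e|)$. Therefore

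$$\mathbb E\int_0^t\Lambda\,ds=\mathbb E\log\frac{r(t)}{r(0)}-\sum_{t_j\le t}\mathbb E\log^+\frac{\sigma_j}{r_j}.\tag{17}$$

Equations (16) and (17) hold for any prescribed times and sizes. They take the place of the concavity argument of Ref. [3].

We apply Eq. (16) at the end of the $n$th block, a time determined by the impulse times alone. Before the first impulse we use $\Lambda\le\Lambda(0)$. From that impulse onward we use Eq. (17) and $\mathbb E\log|z_1+\mathbf e_1|\ge\log\sigma_-$. This gives

$$\mathbb Eg_n\le C-\mathbb E\sum_{j\ge2}\log^+\frac{\sigma_j}{r_j},$$

where the sum runs over the first $n$ blocks. The constant $C$ is independent of $n$ and of $z(0)\in\mathcal B\setminus\{0\}$.

Fix a size $\sigma$ in the support of the law of $|\mathbf e|$. For large $m$, every point of $\mathcal B$ can be joined to the origin by $m$ steps of length $\sigma$. A rapid burst of $m+1$ impulses, which lies in a single block, can thus end with an impulse for which $r_j<\sigma_j/2$. By continuity and compactness, each block contains such a burst with conditional probability at least some $\pi_1>0$. Hence

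$$\mathbb Eg_n\le C-n\pi_1\log2<0\tag{18}$$

for large $n$. By continuity, the bound also holds at $z(0)=0$.

It remains to check proximality. The asymptotic phase is

$$2\pi\Theta=\arg z-\int_1^r\frac{\Omega(s)-\Omega(1)}{s\Lambda(s)}\,ds .$$

The bound on the shear gives $|\Omega-\Omega(1)|\le|\Lambda|$, so $|\nabla\Theta|\le1/r$. A rapid burst of $k$ equal impulses carries two states $z,z'$ close to $z+k\mathbf e$ and $z'+k\mathbf e$. Their phases then differ by $O(1/k)$, and a long pause brings them within $O(1/k)$ of each other near the unit circle. Lemma 1(c) now proves Theorem 2(a).

For Theorem 2(b), pass to the frame rotating at angular velocity $\omega_0$. This does not change $g_n$, and the impulses become $\mathbf e_je^{-i\omega_0t_j}$. Given the numbers of impulses in the first $n$ blocks, the impulse times have a joint density. By the Riemann-Lebesgue lemma, the times and rotated impulses converge in law to those of an isotropic train as $|\omega_0|\to\infty$.

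In this frame $g_n$ is jointly continuous in these data and in $(z,v)$, and the bound (8) does not depend on $\omega_0$. So $\mathbb Eg_n$ converges uniformly for $z\in\mathcal B$ and $|v|=1$. By Eq. (18), its supremum is negative for large $|\omega_0|$. The proof of proximality did not use isotropy, so Lemma 1(c) applies again. ∎

### D. Sum rule

Let $\Omega=\omega_0+c\Lambda$, with $Q$ isotropic. The radius is a Feller Markov process, driven by the impulse times, sizes and relative angles. Its law does not involve $c$ or $\omega_0$.

The function $V$ of Sec. III is dominated by exponentially decaying shot noise with jumps $\sigma_+$. A stationary law therefore exists and has all exponential moments. It is unique, because by Theorem 2 any two solutions with $c=0$ converge to each other. The stationary process is thus ergodic, and the subadditive ergodic theorem gives

$$\lambda(c)=\lim_{t\to\infty}\frac1t\,\mathbb E\log\|D\Phi_t\|=\langle\Lambda\rangle+\lim_{t\to\infty}\frac1t\,\mathbb E\log\|M(c,\dots,c)\| .$$

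The joint law of the $\kappa_j$ and $R_j$ is independent of $c$. We also have $\|W_j\|\le1+|c|$ and $\|M\|^2\ge\det M=\exp\int_0^tr\Lambda'\,ds$. So for $t\ge1$ the expression under the last limit is bounded in modulus by $C\log(2+|c|)$. Equation (15) and dominated convergence give the first equality in Eq. (5). Equation (16) gives $\lambda(c)\le\langle\Lambda\rangle$ for $|c|\le1$.

Finally, $\log r$ is integrable in the stationary state. Indeed, free motion moves $r$ toward $1$, and the directional average of $\log^+(1/|z+\mathbf e|)$ at the most recent impulse is at most $\log2+\log^+(1/\sigma_-)$. The first term on the right of Eq. (17) therefore has mean zero. Averaging the sum over the Poisson times gives

$$\langle\Lambda\rangle=-\nu\langle\log^+(|\mathbf e|/r)\rangle .$$

This is strictly negative, because the bursts of Sec. V C show that the stationary law gives positive probability to $r<\sigma_-$. Theorem 3 is proved. ∎

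As a check, integrating Eq. (6) for $\sigma>1$ against $dc/[\pi(1+c^2)]$ gives $-\log\sigma$. This agrees with Eq. (5) at low rates, where $r$ is nearly always close to $1$.

## VI. SUMMARY

We studied oscillators driven by common Poisson impulses without assuming that the orbit relaxes to the cycle between impulses. Under (D) and (H1)–(H4), the Lyapunov exponent per impulse tends at low rates to the phase-map exponent plus a pair term. When this limit is nonzero and the phase map has no rotational symmetry, its sign decides between synchronization and desynchronization for all initial states. Under these hypotheses the criterion of Ref. [3] is exact for monostable oscillators, even for strong impulses, while for bistable ones it can give the wrong sign.

For rotationally symmetric planar oscillators with decreasing radial growth rate, shear of modulus at most one guarantees synchronization by isotropic impulses at every rate and strength. For constant shear, the Cauchy average of the exponent over the shear is given exactly by Eq. (5).

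Some cases remain open. Theorem 1 does not decide the case $\lambda_\infty=0$, and it does not cover impulses that send part of the cycle out of its basin. We have not verified its hypotheses for the Hodgkin-Huxley model. For the Stuart-Landau oscillator, the largest shear below which every isotropic train synchronizes lies between $1$ and $\sqrt3$. Equation (6) suggests the value $\sqrt3$, but we have not proved this at finite rates.
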